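\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[top=2.35cm,bottom=2.35cm,left=3cm,right=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}{\bm{A}}
\newcommand{\G}{\bm{G}}
\newcommand{\HH}{\bm{H}}
\newcommand{\bb}{\bm{b}}
\newcommand{\ee}{\bm{e}}
\newcommand{\f}{\bm{f}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\rr}{\bm{r}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
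\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Dimension-Tuned Relaxed Projections for Gaussian Compressed Sensing:\\ the Minimax Linear Rate above the Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a point $\x^\star$ of a closed convex set $Y\subset\R^n$ from $m$ noiseless Gaussian measurements, posed as a two-set feasibility problem. Let $\delta$ be the statistical dimension of the tangent cone of $Y$ at $\x^\star$, and let $\rho^2=\delta(n-m)/(m(n-\delta))$, so that $\rho<1$ exactly above the phase transition. Fix $\eps>0$ and assume $\rho\le1-2\eps$ and $m_\eps\le m\le(1-\eps)n$. We prove that a randomly restarted form of the relaxed projection method gCARPA, with parameters outside its nonexpansive range, reduces the error by a factor $C_\eps(\rho+\eps)^k$ using $k$ projections onto each set. For each $k$, however large, this holds with probability at least $1-e^{-c_\eps m}$. The constants do not depend on $Y$ or on $n/m$, and $\delta$ need not be known. If $Y$ is a cone with apex $\x^\star$, fixed parameters and no restarts suffice for $k\le c_\eps m$. Conversely, if $Y$ is a subspace, $\x^\star$ is random and $\rho\ge2\eps$, then no algorithm using $k\le c_\eps m$ projections does better than $c_\eps(\rho-\eps)^k$. A variant that accesses the measurements only through matrix--vector products has rate $\sqrt{\delta/m}+\eps$.
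\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the feasibility problem
\begin{equation}\label{eq:problem}
\text{find }\x\in X\cap Y,\qquad X=\{\x\in\R^n:\A\x=\bb\},\qquad \bb=\A\x^\star,
\end{equation}
where $Y\subset\R^n$ is closed and convex, $\x^\star\in Y$ is unknown, and $\A\in\R^{m\times n}$ has independent $\mathcal N(0,1/m)$ entries. Compressed sensing is the case of an $\ell_1$-ball with $\x^\star$ on its boundary. Nuclear-norm and total-variation balls give other standard examples. Uniqueness of the solution has a sharp phase transition at $m=\delta$, where $\delta$ is the statistical dimension of the tangent cone of $Y$ at $\x^\star$ \cite{CRPW,ALMT}. Our question is how fast projection methods can find $\x^\star$ once $m>\delta$.

The classical way to tune a projection method uses the Friedrichs angle $\phi_F$. For two subspaces, generalized alternating projections attain the rate $(1-\sin\phi_F)/(1+\sin\phi_F)$ \cite{FG17}; see \cite{FG23,ZC} for manifolds and polynomial acceleration. In \eqref{eq:problem}, however, the angle is at most of order $\sqrt{m/n}$. This rate therefore tends to $1$ in the undersampled regime $m\ll n$, even when $m$ is far above the phase transition.

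Oymak, Recht and Soltanolkotabi \cite{ORS} studied this time--data tradeoff for projected gradient descent. They obtained dimension-free rates once $m$ exceeds a fixed multiple of $\delta$, their basic rate being about $\sqrt{8\delta/m}$. For $m$ closer to $\delta$ their rate is $1-O(m/n)$. Earlier bounds with unspecified constants are in \cite{ANW}.

Approximate message passing (AMP) \cite{DMM} and its orthogonal variants \cite{MP,RSF,FPRSS} are faster, and state evolution describes them exactly when $m,n\to\infty$ with $m/n$ and the number of iterations fixed. In that limit, Berthier, Montanari and Nguyen \cite{BMN} obtained the rate $\sqrt{\delta/m}$ for AMP with a convex projection. Such a limit does not give convergence to $\x^\star$ on an instance of finite size. For coordinatewise nonlinearities, finite-sample analyses cover $o(\log n/\log\log n)$ iterations \cite{RV} or polynomially many \cite{LW}.

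\subsection{Motivation and contribution}

Extending the method of Shen and Liang \cite{SL}, Li, Wei and Zhang \cite{LWZ} introduced the generalized composed alternating relaxed projection algorithm (gCARPA), which has one relaxation parameter for each set. They tune it for subspaces through principal angles. On problem \eqref{eq:problem} they observe that the benefit of the two parameters depends on the sensing model, but they give no rule for choosing them. We show that each parameter should be determined by the \emph{dimension} of its own set, and that the resulting rate is
\begin{equation}\label{eq:rho}
\rho:=\sqrt{\frac{\delta\,(n-m)}{m\,(n-\delta)}} .
\end{equation}
Throughout, $\eps\in(0,1/4)$ is fixed, and $c,C,m_\eps$ are positive constants that depend only on $\eps$. Our standing assumption is
\begin{equation}\label{eq:A}
m_\eps\le m\le(1-\eps)n,\qquad \delta<m,\qquad \rho\le1-2\eps. \tag{A}
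\end{equation}
It allows $m$ to exceed $\delta$ by any fixed factor larger than $1$, and it allows $n/m$ to be arbitrarily large. The contributions are the following.

\begin{itemize}
\item Under \eqref{eq:A}, a randomized non-stationary gCARPA reduces the error by $C(\rho+\eps)^k$ in $k$ iterations. This holds for every closed convex $Y$ and every fixed starting point in $Y$, without knowledge of $\delta$. For each $k$ the failure probability is at most $e^{-cm}$, and there is no upper limit on $k$ (Theorem~\ref{th:global}).
\item Under \eqref{eq:A}, if $Y$ is a cone with apex $\x^\star$ or the starting point is close enough to $\x^\star$, then stationary gCARPA has rate $\rho+\eps$ for $cm$ iterations with high probability (Theorem~\ref{th:stationary}).
\item The rate cannot be improved as a function of $(m,n,\delta)$. Under \eqref{eq:A} and $\rho\ge2\eps$, for a subspace $Y$ and a random unit vector $\x^\star$, every algorithm using $k\le cm$ projections onto $X$ has error at least $c(\rho-\eps)^k$ with high probability (Theorem~\ref{th:lower}).
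\item With products by $\A$ and $\A^\top$ in place of projections onto $X$, the first result holds with rate $\sqrt{\delta/m}+\eps$, provided $\sqrt{\delta/m}\le1-2\eps$ and $m\ge m_\eps$ (Theorem~\ref{th:amp}). For noiseless data this removes both the factor $\sqrt8$ and the slowdown by $n/m$ in \cite{ORS}.
\end{itemize}

Several ingredients are known. Our parameter values are the divergence-free choice of orthogonal AMP \cite{MP,RSF}, whose state evolution predicts \eqref{eq:rho}. The same constant occurs in sketched least squares \cite{LP}. Revealing the random matrix along the orbit is the conditioning technique of \cite{Bol,BM}. What we add is a way around the limits of state evolution. A deterministic stability estimate (Lemma~\ref{lem:key}) uses convexity to stop errors from accumulating. A random restart then decouples the current point from $\A$ at the cost of a constant factor.

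\subsection{Paper organization}

Section~\ref{sec:bg} fixes notation and recalls the probabilistic tools. Section~\ref{sec:main} treats the stationary method, the lower bound and the non-stationary method. Section~\ref{sec:sparse} gives the matrix--vector variant and specializes it to sparse recovery.

\section{Mathematical background}\label{sec:bg}

We write $p:=m/n$, and $\HH$ for the orthogonal projector onto the range of $\A^\top$. It is uniformly distributed among projectors of rank $m$. The vector $\g$ has law $\mathcal N(\bm0,\bm I_n/m)$ and is independent of $\A$. The constants $c,C$ may change from line to line, and \emph{with high probability} (w.h.p.) means with probability at least $1-e^{-cm}$. The set $Y$ and the point $\x^\star$ do not depend on $\A$.

Our algorithms commute with translations. Except in Section~\ref{sec:lower}, we therefore take $\x^\star=\bm0$ in all lemmas, propositions and proofs. Then $\bm0\in Y$ and $\proj_X=\Id-\HH$.

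\paragraph{Operators.}
For $\theta,\eta>0$ let $\calR_X^\theta=\Id+2\theta(\proj_X-\Id)$ and $\calR_Y^\eta=\Id+2\eta(\proj_Y-\Id)$. The gCARPA map of \cite{LWZ} is
\begin{equation}\label{eq:gcarpa}
(1-\mu)\Id+\mu\Bigl(\tfrac{1-\gamma}2\bigl(\Id+\calR_Y^\eta\calR_X^\theta\bigr)+\gamma\,\proj_Y\calR_X^\theta\Bigr).
\end{equation}
It is nonexpansive for $\theta,\eta\in(0,1]$, $\gamma\in[0,1]$ and $0<\mu\le2/(1+\gamma)$. We use the same formula with larger values of $\theta$ and $\eta$ allowed.

\paragraph{Statistical dimension.}
Let $\calT$ be the closure of $\bigcup_{\sigma>0}Y/\sigma$, the tangent cone of $Y$ at $\x^\star=\bm0$. Its statistical dimension \cite{ALMT} is $\delta=m\,\E\|\proj_\calT\g\|^2$. We also need a version at positive scales.

\begin{definition}[Dimension profile]
Let
\[
\psi(\z):=\max_{\y\in Y}\bigl(\ip{\z}{\y}-\tfrac12\|\y\|^2\bigr)=\tfrac12\bigl(\|\z\|^2-\dist(\z,Y)^2\bigr),\qquad \varphi:=\sqrt{2\psi}.
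\]
The dimension profile of $Y$ at $\x^\star$ is $D(\sigma):=\sigma^{-2}\,\E\,\varphi(\sigma\g)^2$ for $\sigma>0$.
\end{definition}

\begin{lemma}\label{lem:psi}
\begin{itemize}
\item[(i)] $\psi$ is convex, and $0\le\psi(\z+\h)-\psi(\z)-\ip{\proj_Y\z}{\h}\le\frac12\|\h\|^2$.
\item[(ii)] $\|\proj_Y\z\|\le\varphi(\z)$, and $\varphi$ is $1$-Lipschitz.
\item[(iii)] $D$ is nonincreasing, with values in $[0,\delta/m]$. As $\sigma\to0$, $D(\sigma)\to\delta/m$ and $\proj_{Y/\sigma}\to\proj_\calT$ pointwise.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $\psi$ is a maximum of affine functions, and its gradient $\proj_Y$ is $1$-Lipschitz.

(ii) Let $\y=\proj_Y\z$. Since $\bm0\in Y$, we have $\ip{\z}{\y}\ge\|\y\|^2$, so $2\psi(\z)=2\ip{\z}{\y}-\|\y\|^2\ge\|\y\|^2$. With (i), this gives $2\psi(\z+\h)\le(\varphi(\z)+\|\h\|)^2$.

(iii) We have $\sigma^{-2}\varphi(\sigma\g)^2=\|\g\|^2-\dist(\g,Y/\sigma)^2$. As $\sigma$ decreases, the sets $Y/\sigma$ increase to a dense subset of $\calT$, so this quantity increases to $\|\proj_\calT\g\|^2$. Finally, $\|\proj_{Y/\sigma}\z-\proj_\calT\z\|^2\le\dist(\z,Y/\sigma)^2-\dist(\z,\calT)^2\to0$.
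\end{proof}

\paragraph{Random vectors and subspaces.}

\begin{fact}[Concentration \cite{Led,DG}]\label{fact:conc}
\begin{itemize}
\item[(i)] If $h\ge0$ is a $1$-Lipschitz function of independent $\mathcal N(0,1/m)$ variables, then $\Prob(|h-\E h|>t)\le2e^{-mt^2/2}$ and $0\le(\E h^2)^{1/2}-\E h\le m^{-1/2}$.
\item[(ii)] Let $\f$ be uniform on the unit sphere of $\R^N$, let $V$ be a subspace of dimension $j$, let $\|\vv\|\le1$ and let $t\in(0,1)$. Then
\[
\Prob\bigl(\bigl|\|\proj_V\f\|^2-\tfrac jN\bigr|>t\tfrac jN\bigr)\le2e^{-jt^2/12},\qquad \Prob(|\ip{\f}{\vv}|>t)\le2e^{-Nt^2/2}.
\]
\end{itemize}
\end{fact}

In particular, by Lemma~\ref{lem:psi}(ii),
\begin{equation}\label{eq:phiconc}
\Prob\bigl(|\sigma^{-1}\varphi(\sigma\g)-\sqrt{D(\sigma)}|>t+m^{-1/2}\bigr)\le2e^{-mt^2/2}.
\end{equation}

\begin{fact}[Gordon \cite{Gor,DS}]\label{fact:gordon}
Let $t>0$. With probability at least $1-2e^{-mt^2/2}$, every unit vector $\vv\in\calT$ satisfies $|\|\A\vv\|-1|\le\sqrt{\delta/m}+t+1/m$. If $m\le n$, then with the same probability all $m$ singular values of $\A$ lie within $1+t$ of $p^{-1/2}$. Moreover, a $j\times l$ matrix with independent $\mathcal N(0,1/m)$ entries has expected norm at most $(\sqrt j+\sqrt l)/\sqrt m$.
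\end{fact}

\begin{fact}[Conditioning]\label{fact:cond}
Suppose that the law of $Z$ is invariant under a compact group, and that the map $a$ is equivariant. Then the conditional law of $Z$ given $a(Z)$ is almost surely invariant under the stabilizer of $a(Z)$.
\end{fact}

Indeed, write $Z=OZ'$, with $O$ Haar distributed and $Z'$ an independent copy of $Z$. Given $Z'$ and $a(Z)$, the element $O$ is uniform on a coset of that stabilizer.

Applying Fact~\ref{fact:cond} inductively gives the following. Suppose that $\HH\vv$ has been revealed for finitely many adaptively chosen vectors $\vv$, and let $S$ be the span of these vectors and their images. Then $S$ is $\HH$-invariant, and conditionally the restriction of $\HH$ to $S^\perp$ is a uniformly distributed projector of the remaining rank.

\section{A dimension-tuned gCARPA}\label{sec:main}

\subsection{The proposed algorithm and operator viewpoint}

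We give a set of dimension $j$ the relaxation parameter $n/(2(n-j))$. The set $X$ has dimension $n-m$. To $Y$ we assign a dimension $\alpha m$ with $\alpha\in[0,1]$. Algorithm~\ref{alg:stat} is \eqref{eq:gcarpa} with these parameters and $(\mu,\gamma)=(2,0)$.

\begin{algorithm}[ht]
\caption{Dimension-tuned gCARPA}\label{alg:stat}
\textbf{Initial:} $\z^0\in\R^n$, $\alpha\in[0,1]$; set $\theta=\frac n{2m}$ and $\eta=\frac n{2(n-\alpha m)}$\;
\For{$k=0,1,\dots$}{
$\uu^{k+1}=\calR_X^\theta(\z^k)$,\quad $\y^{k+1}=\proj_Y(\uu^{k+1})$,\quad $\z^{k+1}=\calR_Y^\eta(\uu^{k+1})$\;}
\end{algorithm}

With $d:=p\alpha$, the two operators are
\[
\calR_X^\theta=\Id-\frac{\HH}p,\qquad \calR_Y^\eta=\frac{\proj_Y-d\,\Id}{1-d}.
\]
We put $\rho(\alpha)^2:=\alpha(1-p)/(1-p\alpha)$, so that $\rho=\rho(\delta/m)$.

\begin{remark}[The nonexpansive range is too slow]
Let $Y$ be a line. It meets $X$ at an angle $\phi$ with $\sin\phi\approx\sqrt p$. The map \eqref{eq:gcarpa} moves $\z$ by a vector in $X^\perp$ plus $\mu(\eta+\gamma-\gamma\eta)(\proj_Y-\Id)\calR_X^\theta\z$. In the nonexpansive range, the coordinate of $\z^k$ along $\proj_XY$ therefore changes by at most $2\|\z^0\|\sin\phi$ per step. From $\z^0\in Y$, halving the error takes order $\sqrt{n/m}$ steps.
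\end{remark}

As in Dvoretzky's theorem \cite{Led}, the function $\psi$ is almost radial on a random subspace $F$ of small dimension. The next lemma shows that this property alone controls $\calR_Y^\eta$, also at points outside $F$.

\begin{lemma}[Stability on a round section]\label{lem:key}
Let $F$ be a subspace, let $d\in[0,1)$ and $a,R\ge0$, and assume
\begin{equation}\label{eq:round}
\bigl|2\psi(\f)-d\|\f\|^2\bigr|\le a^2\qquad\text{for all }\f\in F\text{ with }\|\f\|\le R.
\end{equation}
Put $\calR=(\proj_Y-d\,\Id)/(1-d)$. Let $\uu=\f+\bxi$ with $\f\in F$ and $\bxi\perp F$. Let $\lambda,\Xi>0$ satisfy
\[
\lambda^2\ge\frac d{1-d},\qquad \Xi^2\ge\|\bxi\|^2+2a^2,\qquad \|\f\|+(\lambda+\lambda^{-1})\Xi\le R.
\]
Then
\begin{equation}\label{eq:key}
\|\proj_F\calR\uu\|\le\lambda\Xi,\qquad
\max\{\|\calR\uu\|,\|\proj_Y\uu\|\}\le\lambda\|\f\|+\frac{a+\|\bxi\|}{1-d}.
\end{equation}
\end{lemma}

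\begin{proof}
Let $\y=\proj_Y\uu$. Take a unit vector $\ee\in F$, and put $\h=\lambda^{-1}\Xi\ee$ and $\h'=-\lambda\Xi\ee$. Lemma~\ref{lem:psi}(i) at the point $\uu$ gives
\begin{align*}
\psi(\f+\h)&\ge\psi(\uu)+\ip{\y}{\h-\bxi},\\
\psi(\f+\h')&\le\psi(\uu)+\ip{\y}{\h'-\bxi}+\tfrac12\|\h'\|^2+\tfrac12\|\bxi\|^2.
\end{align*}
Subtract, and use \eqref{eq:round} at $\f+\h$ and $\f+\h'$:
\[
\ip{\y-d\f}{\h-\h'}\le\frac d2\|\h\|^2+\frac{1-d}2\|\h'\|^2+\frac12\|\bxi\|^2+a^2
\le\frac{\Xi^2}2\Bigl(\frac d{\lambda^2}+(1-d)\lambda^2+1\Bigr).
\]
Since $d/\lambda^2\le1-d$ and $1\le(1-d)(1+\lambda^2)$, the right side is at most $(1-d)(1+\lambda^2)\Xi^2$. The left side equals $(1-d)(1+\lambda^2)\lambda^{-1}\Xi\ip{\calR\uu}{\ee}$. Hence $\ip{\calR\uu}{\ee}\le\lambda\Xi$, which is the first bound.

For the second bound, Lemma~\ref{lem:psi}(ii) and \eqref{eq:round} give $\|\proj_Y\f\|\le\lambda\|\f\|+a$ and
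\begin{align*}
\|\proj_Y\f-d\f\|^2&=(1-d)\|\proj_Y\f\|^2-2d\,\psi(\f)+d^2\|\f\|^2\\
&\le(1-2d)\,2\psi(\f)+d^2\|\f\|^2\le d(1-d)\|\f\|^2+a^2.
\end{align*}
Both $\proj_Y$ and $\proj_Y-d\,\Id=(1-d)\proj_Y-d(\Id-\proj_Y)$ are $1$-Lipschitz. Passing from $\f$ to $\uu$ therefore adds at most $\|\bxi\|$ to each of these two norms.
\end{proof}

\subsection{Convergence of the stationary iteration}

The next proposition applies on any range of scales where the profile is nearly constant.

\begin{proposition}\label{prop:run}
There are $\chi\in(0,\eps^4]$, $c>0$ and $m_\eps$, depending only on $\eps$, with the following property. Let $m_\eps\le m\le(1-\eps)n$ and $\delta\le m$. Let $\alpha\in[0,1]$, $\rho(\alpha)+2\eps\le q\le1$, $1\le T\le cm$ and $\sigma>0$, and assume
\begin{equation}\label{eq:flat}
|D(s)-\alpha|\le\chi\qquad\text{for all }s\in[\chi q^T\sigma,\,8\sigma].
\end{equation}
Then for every deterministic $\z^0$ with $\|\z^0\|\le\sigma$, with probability at least $1-e^{-cm}$, Algorithm~\ref{alg:stat} satisfies
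\[
\max\{\|\z^k\|,\|\y^k\|\}\le q^k\sigma\qquad(1\le k\le T).
\]
\end{proposition}

\begin{proof}
Put $\omega=\eps^2/3$ and $\zeta=\eps^2\omega/4$.

\smallskip\noindent\emph{Step 1: invariant planes along the orbit.}
Let $S_0=\{\bm0\}$. For $k=0,\dots,T-1$, choose a unit vector $\ee_k\perp S_k$ with $\z^k\in S_k+\R\ee_k$, and write
\[
\HH\ee_k=p_k\ee_k+\sqrt{p_k(1-p_k)}\,\f_k,\qquad S_{k+1}=S_k\oplus\spn(\ee_k,\f_k),
\]
where $p_k=\|\HH\ee_k\|^2$ and $\f_k$ is a unit vector orthogonal to $S_k$ and $\ee_k$. The point $\z^k$ is determined by $\HH\ee_0,\dots,\HH\ee_{k-1}$, and we choose $\ee_k$ as a function of these vectors.

By Fact~\ref{fact:cond}, given this past, $\HH$ is a uniform projector of rank $m-k$ on the space $S_k^\perp$ of dimension $n-2k$. So $0<p_k<1$ almost surely, and given also $p_k$, the vector $\f_k$ is uniform on the unit sphere of $(S_k+\R\ee_k)^\perp$. If $T/m$ is small enough, Fact~\ref{fact:conc}(ii) shows that w.h.p.
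\begin{equation}\label{eq:pk}
|p_k-p|\le\eps\zeta p\qquad(0\le k<T).
\end{equation}
Each plane $\spn(\ee_k,\f_k)$ is $\HH$-invariant, and on it $\calR_X^\theta$ has the matrix
\begin{equation}\label{eq:block}
\begin{bmatrix}1-p_k/p&-\sqrt{p_k(1-p_k)}/p\\[1mm]-\sqrt{p_k(1-p_k)}/p&1-(1-p_k)/p\end{bmatrix}.
\end{equation}
Let $F=\spn(\f_0,\dots,\f_{T-1})$. Note that $\z^0\perp F$, and that $\z^k\in S_T$ for $k<T$.

\smallskip\noindent\emph{Step 2: $\psi$ is round on $F$.}
We claim that w.h.p., for each $\tau\in\{q^k\sigma:0\le k<T\}$,
\begin{equation}\label{eq:roundF}
\bigl|2\psi(\f)-p\alpha\|\f\|^2\bigr|\le\zeta^2\tau^2\qquad\text{for all }\f\in F\text{ with }\sqrt p\,\|\f\|\le3\tau.
\end{equation}
In this step the constants in $O(\cdot)$ are absolute, and $T/m$ is small in terms of $\chi$.

Define $\g_k=\varrho_k\f_k+\g_k'$. Here $\varrho_k\ge0$, the variable $m\varrho_k^2$ is chi-squared with $n-2k-1$ degrees of freedom, and $\g_k'\in S_k+\R\ee_k$ has $\mathcal N(0,1/m)$ coordinates in the basis $\ee_0,\f_0,\dots,\ee_k$. These auxiliary variables are independent of each other and of $\HH$. Given the past, $\g_k$ has the law of $\g$. So the $\g_k$ are independent copies of $\g$.

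Let $\G$ and $\G'$ be the matrices with columns $\g_k$ and $\g_k'$. In the basis $(\ee_k,\f_k)_{k<T}$, the matrix $\G'$ is a $2T\times T$ Gaussian matrix with a fixed set of entries replaced by zero. By Jensen's inequality and Fact~\ref{fact:gordon}, $\E\|\G'\|\le3\sqrt{T/m}$. Hence, by Fact~\ref{fact:conc}(i), w.h.p.
\begin{equation}\label{eq:aux}
\|\G'\|\le\chi,\qquad |p\varrho_k^2-1|\le\chi\quad(0\le k<T).
\end{equation}

Take a $\chi\tau$-net of the ball of radius $8\tau$ in $\R^T$, with at most $(17/\chi)^T$ points. For fixed $\rr$, the vector $\G\rr$ has the law of $\|\rr\|\g$. We apply \eqref{eq:phiconc} with $t=\chi$ and take a union bound over the net and over $\tau$. For $\|\rr\|\ge\chi\tau$ we use \eqref{eq:flat}, and for $\|\rr\|<\chi\tau$ we use $D,\alpha\in[0,1]$. This shows that w.h.p., at all net points,
\begin{equation}\label{eq:net}
\bigl|2\psi(\G\rr)-\alpha\|\rr\|^2\bigr|=O(\chi\tau^2).
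\end{equation}
The convex hull of the net contains the ball of radius $7\tau$. On that ball the nonnegative convex function $\rr\mapsto\psi(\G\rr)$ is therefore $O(\tau^2)$, so it is $O(\tau)$-Lipschitz on the ball of radius $5\tau$. Thus \eqref{eq:net} extends to all $\|\rr\|\le4\tau$.

A vector $\f\in F$ can be written as $\f=\G\rr-\G'\rr$, and then $p\|\f\|^2=(1+O(\chi))\|\rr\|^2$ by \eqref{eq:aux}. If $\sqrt p\|\f\|\le3\tau$, then $\|\rr\|\le4\tau$ and $|\varphi(\f)-\varphi(\G\rr)|\le4\chi\tau$. So the left side of \eqref{eq:roundF} is $O(\chi\tau^2)$. The claim follows when $\chi$ is a small absolute multiple of $\zeta^2$.

\smallskip\noindent\emph{Step 3: induction.}
Assume \eqref{eq:pk} and \eqref{eq:roundF}. We prove that, with $\tau=q^k\sigma$,
\begin{equation}\label{eq:ind}
\|\z^k\|\le\tau,\qquad \|\proj_F\z^k\|\le\omega\sqrt p\,\tau.
\end{equation}
This holds for $k=0$. Suppose that it holds for some $k<T$.

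Put $\nu=\sqrt{1-p}\ge\eps$. By \eqref{eq:pk}, the upper left, off-diagonal and lower right entries of the blocks \eqref{eq:block} have modulus at most $\zeta$, $(1+\zeta)\nu/\sqrt p$ and $1/p$, respectively. Writing $\uu^{k+1}=\f+\bxi$ with $\f\in F$ and $\bxi\perp F$, we get
\[
\|\bxi\|\le(\nu\omega+2\zeta)\tau,\qquad \sqrt p\,\|\f\|\le\bigl((1+\zeta)\nu+\omega\bigr)\tau\le\tfrac32\tau.
\]
Let $\bar\rho=q-\eps$, so that $\max\{\rho(\alpha),\eps\}\le\bar\rho\le1$. We apply Lemma~\ref{lem:key} with
\[
d=p\alpha,\quad a=\zeta\tau,\quad R=\frac{3\tau}{\sqrt p},\quad \lambda=\frac{\bar\rho\sqrt p}\nu,\quad \Xi=(\nu\omega+4\zeta)\tau.
\]
The condition on $\lambda$ is $\bar\rho\ge\rho(\alpha)$. The condition on $\Xi$ follows from $\Xi\ge\|\bxi\|+2a$. The condition on $R$ holds because $\sqrt p(\lambda+\lambda^{-1})\le2/\eps$ and $\Xi\le2\omega\tau$. Since $1-d\ge\eps$, the bounds \eqref{eq:key} give
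\begin{align*}
\|\proj_F\z^{k+1}\|&\le\Bigl(\bar\rho\,\omega+\frac{4\zeta}\eps\Bigr)\sqrt p\,\tau=q\,\omega\sqrt p\,\tau,\\
\max\{\|\z^{k+1}\|,\|\y^{k+1}\|\}&\le\Bigl(\bar\rho+\zeta+\frac\omega\eps+\frac{\omega+3\zeta}\eps\Bigr)\tau\le\Bigl(\bar\rho+\frac{3\omega}\eps\Bigr)\tau=q\tau.
\end{align*}
This proves \eqref{eq:ind} for $k+1$, together with the bound on $\y^{k+1}$.
\end{proof}

\begin{theorem}[Stationary gCARPA]\label{th:stationary}
Assume \eqref{eq:A}, and run Algorithm~\ref{alg:stat} with $\theta=\frac n{2m}$ and $\eta=\frac n{2(n-\delta)}$. Let $\z^0\ne\x^\star$ be deterministic, with $D(8\|\z^0-\x^\star\|)\ge\delta/m-c$. Then with probability at least $1-e^{-cm}$,
\[
\|\z^k-\x^\star\|\le(\rho+\eps)^k\|\z^0-\x^\star\|\qquad\text{for all }k\le cm.
\]
The condition on $D$ holds for every $\z^0$ if $Y-\x^\star$ is a cone. For general $Y$ it holds when $\z^0$ is close enough to $\x^\star$.
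\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:run} with $\eps/2$ in place of $\eps$, $\alpha=\delta/m$, $q=\rho+\eps$ and $\sigma=\|\z^0\|$. Condition \eqref{eq:flat} and the last assertion follow from Lemma~\ref{lem:psi}(iii). For a cone, $D$ is constant.
\end{proof}

\subsection{Optimality of the linear convergence rate}\label{sec:lower}

We now allow any algorithm that knows $Y$ completely and learns about $X$ only by evaluating $\proj_X$ at adaptively chosen points. It may be randomized, and its points need not lie in the span of earlier answers.

\begin{theorem}[Lower bound]\label{th:lower}
Let $Y$ be a linear subspace of dimension $\delta$, and let $\x^\star$ be uniform on its unit sphere and independent of $\A$. Assume \eqref{eq:A} and $\rho\ge2\eps$. If an algorithm evaluates $\proj_X$ at most $k\le cm$ times, then with probability at least $1-e^{-cm}$ its output satisfies
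\[
\|\hat\x-\x^\star\|\ge c\,(\rho-\eps)^k.
\]
\end{theorem}

\begin{proof}
Put $\alpha=\delta/m\ge\rho^2\ge4\eps^2$, and let $\zeta>0$ be small in terms of $\eps$. The constants $C$ below do not depend on $\zeta$.

\smallskip\noindent\emph{Step 1: reductions.}
Condition on the internal randomness of the algorithm, and reveal $\HH\x^\star$ for free. Since $\proj_X\vv=\vv-\HH\vv+\HH\x^\star$, a query then amounts to evaluating $\HH$. Count the output as one more query. We may assume that the queries are unit vectors $\ee_t\perp S_t$, $0\le t\le k$, where
\[
S_0=\R\HH\x^\star,\qquad S_{t+1}=S_t+\spn(\ee_t,\HH\ee_t),\qquad \hat\x\in S_{k+1}.
\]
Define
\[
\x_t=\proj_{S_t^\perp}\x^\star,\qquad Y_t=Y\cap S_t^\perp,\qquad W_t=\|\x_t\|^{-2},\qquad U_t=\|\proj_{Y_t}\x^\star\|^{-2}.
\]
Then $\HH\x_t=\bm0$ and $\|\hat\x-\x^\star\|\ge U_{k+1}^{-1/2}$. So it suffices to bound $U_{k+1}$ from above.

By induction, Fact~\ref{fact:cond} gives two properties at time $t$.
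\begin{itemize}
\item[(a)] Given the answers so far, $\proj_{Y_t}\x^\star$ is spherically symmetric in $Y_t$. For this, let the orthogonal group of $Y$ act by $(\x^\star,\HH)\mapsto(O\x^\star,O\HH O^\top)$, and pass at each query to the subgroup fixing the query and its answer.
\item[(b)] Given these answers and $\x^\star$, the projector $\HH$ is uniform on $(S_t+\R\x^\star)^\perp$. Its rank there and the dimension of this space are within $2t+2$ of $m$ and $n$.
\end{itemize}

\smallskip\noindent\emph{Step 2: the effect of one query.}
Let $Y'=Y_t\cap\ee_t^\perp$, $\vv=\proj_{Y'}\x^\star$ and $Y''=Y'\cap\vv^\perp$. By (a), w.h.p.\ $\|\vv\|^{-2}\le(1+\zeta)U_t$. Write
\[
\ee_t=\cos\vartheta\,\frac{\x_t}{\|\x_t\|}+\sin\vartheta\,\ee',\qquad \vartheta\in[0,\pi],
\]
with $\ee'$ a unit vector orthogonal to $S_t$ and $\x^\star$. We have $\|\x_t\|\sin\vartheta=\dist(\x_t,\R\ee_t)\ge\|\vv\|$. Therefore
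\begin{equation}\label{eq:I}
I_t:=W_t\cot^2\vartheta\le(1+\zeta)U_t-W_t.
\end{equation}

The answer $\HH\ee_t$ is parallel to the unit vector $\h=\sqrt{p'}\,\ee'+\sqrt{1-p'}\,\f$, where $p'=\|\HH\ee'\|^2$. By (b), $\f$ is conditionally uniform on the unit sphere of the orthogonal complement of $S_t$, $\x^\star$ and $\ee'$. This complement contains $Y''$, and $\dim Y''\ge\delta-2t-3$. If $k/m$ is small enough, Fact~\ref{fact:conc}(ii) shows that w.h.p., for all $t\le k$,
\[
|p'-p|\le\zeta p,\qquad |\ip{\f}{\vv}|\le\zeta\sqrt p\,\|\vv\|,\qquad \|\proj_{Y''}\f\|^2\ge(1-\zeta)p\alpha.
\]

Since $\h\perp\x_t$ and $\ip{\h}{\ee_t}^2=p'\sin^2\vartheta$, we have
\[
\|\x_{t+1}\|^2=\|\x_t\|^2\Bigl(1-\frac{\cos^2\vartheta}{1-p'\sin^2\vartheta}\Bigr).
\]
Taking reciprocals gives
\begin{equation}\label{eq:W}
W_{t+1}=W_t+\frac{I_t}{1-p'}\ge W_t+\frac{I_t}{1-p}-C\zeta U_t.
\end{equation}
Next, $Y_{t+1}=Y'\cap\h^\perp$. From $\proj_{Y'}\ee_t=\bm0$ we get $\proj_{Y'}\ee'=\pm\sqrt{I_t}\,\vv$. Hence
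\begin{equation}\label{eq:U}
\begin{aligned}
U_{t+1}&=\frac1{\|\vv\|^2}+\frac{\ip{\h}{\vv}^2}{\|\vv\|^4\,\|\proj_{Y''}\h\|^2}
\le\frac1{\|\vv\|^2}+\frac{\bigl(\sqrt{p'I_t}+\zeta\sqrt p/\|\vv\|\bigr)^2}{(1-p')(1-\zeta)p\alpha}\\
&\le U_t+\frac{I_t}{\alpha(1-p)}+C\zeta U_t.
\end{aligned}
\end{equation}
In the same way, $\HH\x^\star$ is parallel to $\sqrt{p'}\,\x^\star+\sqrt{1-p'}\,\f$, now with $p'=\|\HH\x^\star\|^2$ and $\f$ a uniform unit vector orthogonal to $\x^\star$. So w.h.p.\ $U_0=1+p'/((1-p')\|\proj_Y\f\|^2)\le C$.

\smallskip\noindent\emph{Step 3: solving the recursion.}
Let $V_t=U_t-W_t/\alpha$. Then $U_t-W_t=(1-\alpha)U_t+\alpha V_t$. Also, $1+\frac{1-\alpha}{\alpha(1-p)}=\rho^{-2}$. So \eqref{eq:I}--\eqref{eq:U} give
\[
V_{t+1}\le V_t+C\zeta U_t,\qquad U_{t+1}\le(\rho^{-2}+C\zeta)U_t+\frac{V_t}{1-p}.
\]
Choose $\zeta$ with $C\zeta\le\eps^3$, and put $\Lambda=(\rho-\eps)^{-2}\ge\rho^{-2}+2\eps$. By induction, $V_t\le U_0\Lambda^t$ and $U_t\le\eps^{-2}U_0\Lambda^t$. Taking $t=k+1$ proves the theorem.
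\end{proof}

The optimality is in the worst case over sets of statistical dimension $\delta$. For a particular set, such as an $\ell_1$-ball, additional structure can permit faster methods. Some limit on $k$ is needed, since $\delta+1$ queries determine $\x^\star$ when $Y$ is a subspace.

\subsection{A non-stationary scheme with global convergence}\label{sec:global}

Theorem~\ref{th:stationary} has a finite horizon, requires $\delta$, and is local for general $Y$. Algorithm~\ref{alg:ns} removes these three restrictions. It monitors the residual
\[
\res(\w):=\sqrt{n/m}\,\dist(\w,X).
\]
Each stage perturbs the current point by noise that is larger than its error by a constant factor. This makes the new starting point nearly independent of $\A$. The same noise gives an estimate of the profile, in the spirit of Monte Carlo divergence estimates \cite{MMB}. One conservative step, which is \eqref{eq:gcarpa} with $\gamma=1$, protects against stages that fail.

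\begin{algorithm}[ht]
\caption{Restarted dimension-tuned gCARPA}\label{alg:ns}
\textbf{Initial:} $\w_0\in Y$; constants $M\ge1$ and $T\in\mathbb N$; a finite grid $\Gamma\subset[0,1]$; $L=12/\eps^2$, $\mu_0=1/(1+L^4)$, $\theta_0=L^2n/(2m)$\;
\For{$j=0,1,\dots$}{
if $\res(\w_j)=0$, stop and set $\w_i=\w_j$ for all $i>j$\;
let $\sigma$ be the smallest element of $2^{\mathbb Z}$ with $\sigma\ge M\res(\w_j)$\;
draw a fresh $\g\sim\mathcal N(\bm0,\bm I_n/m)$ and set $\z^0=\proj_Y(\w_j+\sigma\g)$\;
let $\alpha\in\Gamma$ be nearest to $\widehat D=\|\g\|^2-\sigma^{-2}\|\w_j+\sigma\g-\z^0\|^2$\;
run $T$ steps of Algorithm~\ref{alg:stat} from $\z^0$ with parameter $\alpha$, and set $\w'=\y^T$\;
$\w''=(1-\mu_0)\w_j+\mu_0\proj_Y\calR_X^{\theta_0}(\w_j)$\;
let $\w_{j+1}$ be whichever of $\w',\w''$ has the smaller residual\;}
\end{algorithm}

A stage uses at most $T+3$ projections onto each set. The point $\w^{(k)}:=\w_{\lfloor k/(T+3)\rfloor}$ is therefore available after $k$ projections onto each set.

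\begin{lemma}[The conservative step]\label{lem:safe}
Under \eqref{eq:A}, we have $\sqrt{\delta/m}\le1-\eps^2$, and w.h.p.
\begin{equation}\label{eq:rip}
L^{-1}\|\w\|\le\res(\w)\le L\|\w\|\qquad\text{for all }\w\in Y.
\end{equation}
When \eqref{eq:rip} holds, $\res(\w_{j+1})^2\le(1-\mu_0)\res(\w_j)^2$ in every stage.
\end{lemma}

\begin{proof}
We have $1-\delta/m=(1-\delta/n)(1-\rho^2)\ge2\eps^2$, which gives the first claim. Apply Fact~\ref{fact:gordon} with $t=\eps^2/4$. W.h.p.\ $\|\A\w\|/\|\w\|\in[\eps^2/2,3]$ on $\calT\setminus\{\bm0\}$, and the singular values of $\sqrt p\,\A$ lie in $[\eps/4,3]$. Since $\A\w=\A\HH\w$ and $Y\subset\calT$, this yields \eqref{eq:rip}.

Let $\w=\w_j$ and $\vv=\proj_Y(\w-L^2\HH\w/p)$. The variational inequality for $\vv$, tested at $\bm0\in Y$, gives
\[
\frac{L^2}p\ip{\HH\w}{\vv}\le\ip{\w}{\vv}-\|\vv\|^2\le\tfrac12\bigl(\|\w\|^2-\|\vv\|^2\bigr).
\]
Expanding $\res(\w'')^2=\|\HH\w''\|^2/p$ and using \eqref{eq:rip}, we obtain
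\[
\res(\w'')^2\le(1-\mu_0)^2\res(\w)^2+\frac{\mu_0(1-\mu_0)}{L^2}\bigl(\|\w\|^2-\|\vv\|^2\bigr)+\mu_0^2L^2\|\vv\|^2.
\]
The terms in $\|\vv\|^2$ cancel by the choice of $\mu_0$, and $\|\w\|^2\le L^2\res(\w)^2$.
\end{proof}

Averaging a long projected step in this way is a device from Frank--Wolfe-type methods \cite{AHHL}. Here it gives a slow but dimension-free linear rate.

\begin{theorem}[Global convergence at the optimal rate]\label{th:global}
There are $M$, $T$ and $\Gamma$, depending only on $\eps$, such that Algorithm~\ref{alg:ns} has the following properties for every closed convex set $Y$ and every $\x^\star\in Y$ satisfying \eqref{eq:A}.
\begin{itemize}
\item[(i)] \textbf{(Iteration complexity).} For each deterministic $\w_0\in Y$ and each $k\ge0$, with probability at least $1-e^{-cm}$,
\[
\|\w^{(k)}-\x^\star\|\le C(\rho+\eps)^k\|\w_0-\x^\star\|.
\]
\item[(ii)] \textbf{(Asymptotic rate).} With probability at least $1-e^{-cm}$, the matrix $\A$ has the following property. For every $\w_0\in Y$, almost surely with respect to the draws of the algorithm,
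\[
\limsup_{k\to\infty}\|\w^{(k)}-\x^\star\|^{1/k}\le\rho+\eps.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\chi$ be given by Proposition~\ref{prop:run} with $\eps/6$ in place of $\eps$. Let $\Gamma$ be a uniform grid of $[0,1]$ with mesh at most $\chi/2$, and put $q=\rho+\eps/2$.

The derivative of $\rho(\alpha)^2$ lies in $[0,1/\eps]$, and $\chi\le(\eps/6)^4$. So every $\alpha\in\Gamma$ with $\alpha\le\delta/m+\chi$ satisfies $\rho(\alpha)+\eps/3\le q$, as the proposition requires. We fix $T$ in Step~3. The constants $c_1,c_2,M$ chosen before then do not depend on $T$, provided $m$ is large in terms of $\eps$ and $T$.

\smallskip\noindent\emph{Step 1: good scales.}
Let $\Phi_\alpha(\uu)$ be the point $\y^T$ produced by Algorithm~\ref{alg:stat} from $\z^0=\proj_Y\uu$. For $\sigma\in2^{\mathbb Z}$ define
\[
B_\sigma=\bigl\{\vv\in\R^n:\ \|\Phi_\alpha(\sigma\vv)\|>2q^T\sigma\ \text{ for some }\alpha\in\Gamma\text{ with }|\alpha-D(\sigma)|\le\chi/2\bigr\}.
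\]
This set depends on $\A$.

Call $\sigma$ \emph{flat} if $D(\chi q^T\sigma)-D(8\sigma)\le\chi/2$. For flat $\sigma$, each $\alpha$ in the definition of $B_\sigma$ satisfies \eqref{eq:flat}. By Lemma~\ref{lem:psi}(ii), \eqref{eq:phiconc} and $\sqrt{D}\le1-\eps^2$, w.h.p.\ $\|\proj_Y(\sigma\g)\|\le\sigma$. We apply Proposition~\ref{prop:run} conditionally on $\g$ and take a union bound over $\Gamma$. This gives $c_1>0$ such that
\begin{equation}\label{eq:annealed}
\Prob(\g\in B_\sigma)\le e^{-4c_1m}\qquad\text{for every flat }\sigma.
\end{equation}
Call $\sigma$ \emph{good} if $\Prob(\g\in B_\sigma\mid\A)\le e^{-2c_1m}$. By Markov's inequality, each flat scale is good with probability at least $1-e^{-2c_1m}$.

\smallskip\noindent\emph{Step 2: one stage at a good scale.}
Condition on a matrix $\A$ satisfying \eqref{eq:rip} and on the history before stage $j$. Suppose that the scale $\sigma$ of this stage is good. Put $\vv=\w_j/\sigma$, so that $\|\vv\|\le L/M$.

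The density of $\g+\vv$ with respect to the law of $\g$ has second moment $e^{m\|\vv\|^2}$. If $M^2\ge L^2/c_1$, the Cauchy--Schwarz inequality gives
\[
\Prob(\g+\vv\in B_\sigma)\le e^{m\|\vv\|^2/2}\,e^{-c_1m}\le e^{-c_1m/2}.
\]
This holds however $\w_j$ depends on $\A$.

The estimate of the profile satisfies
\[
\widehat D=\sigma^{-2}\varphi\bigl(\sigma(\g+\vv)\bigr)^2-2\ip{\g}{\vv}-\|\vv\|^2.
\]
Here $\varphi$ is $1$-Lipschitz, and $|\ip{\g}{\vv}|\le\|\vv\|$ with probability at least $1-2e^{-m/2}$. If $M$ is large enough, \eqref{eq:phiconc} shows that w.h.p.\ $|\widehat D-D(\sigma)|\le\chi/4$. In that case $|\alpha-D(\sigma)|\le\chi/2$.

Call the stage \emph{successful} if $\|\w'\|\le2q^T\sigma$. Since $\w'=\Phi_\alpha(\sigma(\g+\vv))$, a stage at a good scale is successful with conditional probability at least $1-e^{-c_2m}$, for some $c_2>0$.

\smallskip\noindent\emph{Step 3: proof of (i).}
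Assume \eqref{eq:rip}. As $\sigma\le2M\res(\w_j)$, a successful stage multiplies the residual by at most $4LMq^T$. Put $\bar q=\rho+3\eps/4$. Since $q/\bar q\le1-\eps/4$ and $3\eps/4\le\bar q\le1$, we can choose $T$ and $\beta\in(0,1)$, depending only on $\eps$, with
\begin{equation}\label{eq:T}
4LMq^T\le\bar q^{\,T+3},\qquad \bar q^{\,1-\beta}\le\rho+\eps.
\end{equation}

Each point lies in at most $1+\log_2(8/(\chi q^T))$ of the intervals $[\chi q^T\sigma,8\sigma]$, $\sigma\in2^{\mathbb Z}$. Since $D$ is monotone with values in $[0,1]$, at most $C$ scales are not flat. By Lemma~\ref{lem:safe}, the residual never increases, and each scale is used by at most $C$ stages.

Let $J=\lfloor k/(T+3)\rfloor$, which we may assume positive, and let $Q=(\rho+\eps)^{T+3}$. By \eqref{eq:rip}, it suffices to prove $\res(\w_J)\le CQ^J\res(\w_0)$. We may suppose that $\res(\w_J)>Q^J\res(\w_0)$. Then the first $J$ stages use only scales in the deterministic interval
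\[
\bigl[\,ML^{-1}Q^J\|\w_0\|,\ 2ML\|\w_0\|\,\bigr],
\]
which contains at most $CJ$ scales.

Let $N_1$ be the number of flat scales in this interval that are not good. Let $N_2$ be the number of unsuccessful stages at good scales among the first $J$ stages, with $N_2=0$ if \eqref{eq:rip} fails. The total number of unsuccessful stages is at most $C+CN_1+N_2$. By Steps~1 and~2,
\[
\E N_1\le CJe^{-2c_1m},\qquad \E N_2\le Je^{-c_2m}.
\]
Markov's inequality gives $CN_1+N_2\le\beta J$ with probability at least $1-e^{-cm}$, where $c$ does not depend on $J$. On this event, \eqref{eq:T} yields
\[
\res(\w_J)\le\bar q^{\,(T+3)((1-\beta)J-C)}\res(\w_0)\le CQ^J\res(\w_0).
\]

\smallskip\noindent\emph{Step 4: proof of (ii).}
Let $\Phi^0_\alpha$ be the map $\Phi_\alpha$ with $\calT$ in place of $Y$, and put
\[
B_0=\bigl\{\vv:\ \|\Phi^0_\alpha(\vv)\|>q^T\ \text{ for some }\alpha\in\Gamma\text{ with }|\alpha-\delta/m|\le\chi\bigr\}.
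\]
The profile of $\calT$ is constant and equal to $\delta/m$. The argument for \eqref{eq:annealed} therefore gives $\Prob(\g\in B_0)\le e^{-4c_1m}$. So w.h.p.\ the matrix $\A$ satisfies both \eqref{eq:rip} and $\Prob(\g\in B_0\mid\A)\le\frac12e^{-2c_1m}$. Fix such a matrix.

By Lemma~\ref{lem:psi}(iii) and nonexpansiveness of projections, $\sigma^{-1}\Phi_\alpha(\sigma\vv)\to\Phi^0_\alpha(\vv)$ and $D(\sigma)\to\delta/m$ as $\sigma\to0$. A vector outside $B_0$ thus lies outside $B_\sigma$ for all small $\sigma$. By dominated convergence, all sufficiently small scales are good.

From any $\w_0\in Y$, Lemma~\ref{lem:safe} shows that either the algorithm stops at $\x^\star$ or its scales tend to zero. In the second case, Step~2 applies to all but finitely many stages. By the strong law for bounded martingale differences, the unsuccessful stages almost surely have upper density at most $e^{-c_2m}\le\beta$. Now \eqref{eq:T} and \eqref{eq:rip} give (ii).
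\end{proof}

\section{Sparse linear inverse problems without projections onto $X$}\label{sec:sparse}

Evaluating $\proj_X$ requires a solve with $\A\A^\top$. Because our constants do not depend on $n$, this solve can be removed by adding dummy coordinates and letting their number tend to infinity. Algorithm~\ref{alg:stat} then becomes AMP with a constant memory coefficient:
\begin{equation}\label{eq:amp}
\y^{k+1}=\proj_Y(\y^k-\A^\top\rr^k),\qquad \rr^{k+1}=\A\y^{k+1}-\bb+\alpha\rr^k,
\end{equation}
with $\y^0=\z^0$ and $\rr^0=\A\z^0-\bb$.

\begin{theorem}[Matrix--vector variant]\label{th:amp}
Modify Algorithm~\ref{alg:ns} as follows. Replace Algorithm~\ref{alg:stat} by \eqref{eq:amp}, the residual by $\|\A\w-\bb\|$, and $\calR_X^{\theta_0}(\w)$ by $\w-L^2\A^\top(\A\w-\bb)$. Assume $m\ge m_\eps$ and $\sqrt{\delta/m}\le1-2\eps$, with $n$ arbitrary. Then both conclusions of Theorem~\ref{th:global} hold with $\sqrt{\delta/m}$ in place of $\rho$. Computing $\w^{(k)}$ takes at most $k$ applications of each of $\A$, $\A^\top$ and $\proj_Y$.
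\end{theorem}

\begin{proof}
Embed $Y$ in $\R^N$ as $Y\times\{\bm0\}$. This changes neither $\delta$ nor $D$. Extend $\A$ to an $m\times N$ Gaussian matrix $\tilde\A$, and put $p=m/N$ and $\bm W=p\tilde\A\tilde\A^\top$. Then $\HH/p=\tilde\A^\top\bm W^{-1}\tilde\A$.

Run Algorithm~\ref{alg:stat} in $\R^N$ from $(\z^0,\bm0)$. Put $\rr^k=\tilde\A\z^k$, and let a bar denote the first $n$ coordinates. Since $\tilde\A\uu^{k+1}=(1-1/p)\rr^k$,
\begin{gather*}
\bar\uu^{k+1}=\bar\z^k-\A^\top\bm W^{-1}\rr^k,\qquad \bar\y^{k+1}=\proj_Y\bar\uu^{k+1},\\
\bar\z^{k+1}=\frac{\bar\y^{k+1}-p\alpha\,\bar\uu^{k+1}}{1-p\alpha},\qquad
\rr^{k+1}=\frac{\A\bar\y^{k+1}+\alpha(1-p)\rr^k}{1-p\alpha}.
\end{gather*}
As $N\to\infty$, we have $p\to0$ and $\bm W\to\bm I_m$ almost surely. So the first $T$ iterates converge almost surely to those of \eqref{eq:amp}.

We have $\rho(\alpha)\le\sqrt\alpha$ for every $N$, and the constants in Proposition~\ref{prop:run} do not depend on $N$. By the reverse Fatou lemma, its bound on $\|\y^k\|$ holds for \eqref{eq:amp} whenever $\sqrt\alpha+2\eps\le q\le1$.

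Fact~\ref{fact:gordon} gives \eqref{eq:rip} for the new residual. The rest of Lemma~\ref{lem:safe} holds with $\A^\top\A$ in place of $\HH/p$. The proof of Theorem~\ref{th:global} now applies with $\rho(\alpha)=\sqrt\alpha$.
\end{proof}

\begin{remark}[Sparse recovery]
Let $\x^\star$ have $\kappa\ge1$ nonzero entries, and let $Y=\{\x:\|\x\|_1\le\|\x^\star\|_1\}$, as in \cite{SL,LWZ}. Then $\delta\le2\kappa\log(n/\kappa)+2\kappa$ \cite{CRPW,ALMT}. Fix $t\in(0,1]$, and suppose that $m\ge(1+t)\delta$ and that $m$ is large in terms of $t$. Theorem~\ref{th:amp} with $\eps=t/8$ shows that, with high probability, relative error $\mathrm{tol}$ is reached after $8t^{-1}\log(1/\mathrm{tol})+C_t$ iterations. This count does not depend on $n/m$ or on the sizes of the nonzero entries.
\end{remark}

\section{Conclusion}

For noiseless Gaussian measurements and any fixed margin above the phase transition, we have identified \eqref{eq:rho} as the minimax linear rate of projection methods, up to an arbitrary $\eps$ and for large $m$. The rate is attained by giving each set a relaxation parameter determined by its dimension, outside the nonexpansive range when $m<n/2$. The upper bound has no limit on the number of iterations, and the lower bound holds for up to $cm$ of them.

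We have not optimized the constants, and we make no claim about performance at small sizes. Our global method is randomized. We do not know whether, for cones, the stationary iteration keeps its rate beyond $cm$ steps. Noisy measurements and structured matrices, such as the partial cosine transforms tested in \cite{LWZ}, are not covered.

\begin{thebibliography}{99}\small

\bibitem{ANW} A.~Agarwal, S.~Negahban and M.~J. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. \emph{Ann. Statist.} 40, 2012.

\bibitem{AHHL} Z.~Allen-Zhu, E.~Hazan, W.~Hu and Y.~Li. Linear convergence of a Frank--Wolfe type algorithm over trace-norm balls. \emph{NeurIPS}, 2017.

\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy and J.~A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3, 2014.

\bibitem{BM} M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57, 2011.

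\bibitem{BMN} R.~Berthier, A.~Montanari and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. \emph{Inf. Inference} 9, 2020.

\bibitem{Bol} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.

\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo and A.~S. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.} 12, 2012.

\bibitem{DG} S.~Dasgupta and A.~Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms} 22, 2003.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 2001.

\bibitem{DMM} D.~L. Donoho, A.~Maleki and A.~Montanari. Message passing algorithms for compressed sensing. \emph{Proc. Natl. Acad. Sci. USA} 106, 2009.

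\bibitem{FG17} M.~F\"alt and P.~Giselsson. Optimal convergence rates for generalized alternating projections. arXiv:1703.10547, 2017.

\bibitem{FG23} M.~F\"alt and P.~Giselsson. Generalized alternating projections on manifolds and convex sets. \emph{J. Nonsmooth Anal. Optim.} 4, 2023.

\bibitem{FPRSS} A.~K. Fletcher, P.~Pandit, S.~Rangan, S.~Sarkar and P.~Schniter. Plug-in estimation in high-dimensional linear inverse problems: a rigorous analysis. \emph{NeurIPS}, 2018.

\bibitem{Gor} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 1988.

\bibitem{LP} J.~Lacotte and M.~Pilanci. Optimal randomized first-order methods for least-squares problems. \emph{ICML}, 2020.

\bibitem{Led} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. Amer. Math. Soc., 2001.

\bibitem{LW} G.~Li and Y.~Wei. A non-asymptotic distributional theory of approximate message passing for sparse and robust regression. Preprint, 2024.

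\bibitem{LWZ} X.~Li, Y.~Wei and H.~Zhang. Generalized composed alternating relaxed projection algorithm for two-set feasibility problem. arXiv:2604.17276, 2026.

\bibitem{MP} J.~Ma and L.~Ping. Orthogonal AMP. \emph{IEEE Access} 5, 2017.

\bibitem{MMB} C.~A. Metzler, A.~Maleki and R.~G. Baraniuk. From denoising to compressed sensing. \emph{IEEE Trans. Inform. Theory} 62, 2016.

\bibitem{ORS} S.~Oymak, B.~Recht and M.~Soltanolkotabi. Sharp time--data tradeoffs for linear inverse problems. \emph{IEEE Trans. Inform. Theory} 64, 2018. arXiv:1507.04793.

\bibitem{RSF} S.~Rangan, P.~Schniter and A.~K. Fletcher. Vector approximate message passing. \emph{IEEE Trans. Inform. Theory} 65, 2019.

\bibitem{RV} C.~Rush and R.~Venkataramanan. Finite sample analysis of approximate message passing algorithms. \emph{IEEE Trans. Inform. Theory} 64, 2018.

\bibitem{SL} Y.~Shen and J.~Liang. A composed alternating relaxed projection algorithm for feasibility problem. arXiv:2504.11313, 2025.

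\bibitem{ZC} D.~Zheng and S.~Chen. Polynomial acceleration of alternating projections: Chebyshev acceleration, convergence rates, and retractions. arXiv:2610.06150, 2026.

\end{thebibliography}
\end{document}
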